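# Rational charts and exactly feasible trust-region methods on algebraic manifolds of high rank

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization method on a manifold is exactly feasible only if it can compute points that satisfy the constraints exactly. We show that arithmetic operations suffice for polynomial constraints of high rank. Consider $m$ equations of degrees between $2$ and $d$ over $\mathbb K=\mathbb Q$ or $\mathbb R$, whose Birch rank exceeds a (very large) bound depending only on $m$ and $d$. We prove that every regular real solution lies in a chart given by rational functions over $\mathbb K$. In particular, a smooth complete intersection of fixed multidegree and sufficiently large dimension is unirational over $\mathbb K$ if and only if it has a real point. If the real solution set is moreover compact and regular, the Riemannian trust-region method can be run with exactly feasible iterates in $\mathbb K^n$, keeping its global and quadratic convergence. For regular quadratic constraints, rank $(m+1)^4$ suffices for a globally defined rational retraction.

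**Key words.** Optimization on manifolds, retraction, feasible method, trust-region, unirationality, Birch rank, sums of squares.

## 1 Introduction

Many optimization problems are posed on the solution set $M\subset\mathbb R^n$ of a few polynomial equations in a large number of unknowns. The Riemannian trust-region method of Absil, Baker and Gallivan [ABG07] computes a step in a tangent space and maps it to $M$ with a retraction. Its authors stress that all iterates are then feasible, and they single out the construction of retractions as an important open topic [ABG07, §5.1].

Retractions in closed form are available when $M$ has special structure, as do matrix groups and their homogeneous spaces [CI01, AM12]. For general constraints one returns to $M$ by an inner Newton iteration, which has to be truncated, and the iterates are only nearly feasible. Sometimes this cannot be avoided. The curve $x_1^4+x_2^4=1$ has just four rational points, and it admits no nonconstant parametrization by rational functions, even with real coefficients.

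The purpose of this paper is to show that this obstruction disappears when the equations genuinely involve many variables, as measured by their Birch rank (Definition 2.1). Our main result, Theorem 3.9, concerns systems over $\mathbb K=\mathbb Q$ or $\mathbb R$ whose rank is large in terms of the number and degrees of the equations. It states that *every regular real solution has a neighborhood in $M$ that is parametrized by rational functions over $\mathbb K$*. No symmetry or genericity is assumed, and the rank bound does not depend on the coefficients or on the shape of $M$.

A variety that admits a dominant rational parametrization is called *unirational*. Over $\mathbb C$, unirationality in large dimension goes back to Morin [Mor42] and Predonzan [Pre49]; see also [PS92, HMP98, BR21]. These constructions start from a large linear space contained in the variety. Birch's theorem [Bir57] provides such a space over $\mathbb Q$ or $\mathbb R$ when all degrees are odd. But a compact manifold contains no line, so the constructions miss the case of most interest in optimization. Quadrics, cubics [Kol02] and intersections of two quadrics [CSS87] can be treated by special arguments. For arbitrary degrees, the circle method [Bir62, Sch85] gives many rational points but no parametrization. To our knowledge, unirationality in arbitrary degree without a linear space (Corollary 5.1) is new even over $\mathbb R$.

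Rational retractions are known in algebraic geometry as dominating sprays [Gro89, BK20, Kuc23]. Bochnak and Kucharz [BK20] construct them on homogeneous spaces, and Banecki [Ban24] obtains them on nonsingular retract rational varieties. Theorem 5.2 adds all regular intersections of $m$ real quadrics of rank at least $(m+1)^4$.

The proof of the main theorem follows Morin in trading a few equations for many equations of lower degree. The new points are the following. In place of a linear space inside $M$, we use a subspace on which the equations are rotationally symmetric, supplied by a theorem of Dol'nikov and Karasev [DK11]. Solving the equations then reduces to writing one function as a sum of squares, with a number of squares independent of $n$. Finally, working on a curved polynomial patch yields a chart at every regular point, however degenerate the Taylor expansion is there.

The results have two limitations. The rank bound is far too large for practical use. And in degrees above two we do not obtain a retraction that is rational in the point $x$ itself, because the inverse of a chart need not be rational.

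Section 2 presents the exactly feasible algorithm. The charts that it needs are constructed in Section 3, and its convergence is analyzed in Section 4. Section 5 treats complete intersections and quadratic constraints, and Section 6 concludes.

## 2 The general algorithm

Throughout, $\mathbb K$ is $\mathbb Q$ or $\mathbb R$, and $F=(F_1,\dots,F_m)$ consists of polynomials in $n>m$ variables with coefficients in $\mathbb K$ and degrees $2\le d_i\le d$. We write $G_i$ for the homogeneous part of $F_i$ of degree $d_i$, and set $I_j=\{i:d_i=j\}$. A zero $x$ of $F$ is *regular* if $\mathrm DF(x)$ has rank $m$. The regular real zeros form a manifold $M$ of dimension $n-m$, which we endow with the metric induced by $\mathbb R^n$.

**Definition 2.1 (Birch rank)** The *rank* of $F$ is the least codimension in $\mathbb C^n$ of a set $\{a:\mathrm DG_\lambda(a)=0\}$, where $G_\lambda=\sum_{i\in I_j}\lambda_iG_i$ for some $j$ and some nonzero $\lambda\in\mathbb C^{I_j}$.

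**Definition 2.2 (rational chart)** A *rational chart over $\mathbb K$* is a map $\varphi:\mathbb R^{n-m}\to\mathbb R^n$ with $F\circ\varphi=0$, whose components are quotients of polynomials over $\mathbb K$ with denominators that have no real zeros. It *covers* $x\in M$ if $x=\varphi(r)$ for some $r$ at which $\mathrm D\varphi(r)$ is injective.

A chart that covers $x$ restricts to a diffeomorphism onto a neighborhood of $x$ in $M$. The algorithm requires the following assumption.

**(A)** The real zero set of $F$ is compact and equal to $M$, and each of its points is covered by a rational chart over $\mathbb K$.

Let $\Pi$ be the nearest-point projection onto $M$, and fix $\bar\Delta\in(0,\frac12]$ no larger than half the reach of $M$. If $\operatorname{dist}(y,M)\le\bar\Delta$ and $x\in M$, then $|\langle y-\Pi y,x-\Pi y\rangle|\le\frac14\|x-\Pi y\|^2$ by [Fed59, Theorem 4.8]. Hence

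$$\tfrac12\|x-\Pi y\|^2\le\|x-y\|^2-\|\Pi y-y\|^2\le\tfrac32\|x-\Pi y\|^2. \tag{1}$$

**Lemma 2.3 (rounding onto the manifold)** *Assume (A). Given $y$ with $\operatorname{dist}(y,M)\le\bar\Delta$ and $\delta\in(0,\frac18]$, a point $x_+\in M\cap\mathbb K^n$ with $\|x_+-\Pi y\|\le\delta$ can be computed with $O(\log\log(1/\delta))$ arithmetic operations, comparisons and roundings. If $\mathbb K=\mathbb Q$, then $x_+$ has bit size $O(\log(1/\delta))$. The constants, and finitely many precomputed data, depend on $F$.*

*Proof.* By compactness, there are finitely many charts $\varphi_l$ and compact sets $U_l$ such that $\mathrm D\varphi_l$ is injective on $U_l$ and $M=\bigcup_l\varphi_l(U_l)$. Write $\Pi y=\varphi_l(r_*)$ with $r_*\in U_l$. By (1), $r_*$ minimizes $\|\varphi_l(r)-y\|^2$, and the Hessian there is at least $\mathrm D\varphi_l(r_*)^T\mathrm D\varphi_l(r_*)$. Newton's method for this function therefore converges quadratically on a ball around $r_*$, with radius and constants independent of $y$.

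For each $l$, start Newton's method from every point of a fixed, sufficiently fine dyadic grid in a box containing a unit neighborhood of $U_l$. Round the iterates to a dyadic grid whose mesh is a small multiple of $\delta$. Abandon any run that leaves the box or meets a singular Hessian. After $O(\log\log(1/\delta))$ steps, some run satisfies $\|\varphi_l(r)-\Pi y\|\le\delta/2$.

Among the final points $\varphi_l(r)$, return one nearest to $y$. By (1), it is within $\sqrt3\,\delta/2$ of $\Pi y$. It is the value of one of finitely many rational maps at an argument with $O(\log(1/\delta))$ bits. ∎

Let $f:M\to\mathbb R$ be a $C^3$ cost function and put $R_x(\xi)=\Pi(x+\xi)$. This is a second-order retraction [AM12], so the quadratic Taylor model of $f\circ R_x$ is

$$q_x(\eta)=f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\tfrac12\langle H_x\eta,\eta\rangle,\qquad H_x=\operatorname{Hess}f(x).$$

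The following algorithm differs from [ABG07, Algorithm 1] only in its candidate point. It never evaluates $R$.

**Algorithm 1 (exactly feasible trust-region method)**
Parameters: $\Delta_0\in(0,\bar\Delta)$, $\rho'\in(0,\frac14)$, $\kappa\in(0,1)$. Input: $x_0\in M\cap\mathbb K^n$.
For $k=0,1,2,\dots$, as long as $g_k=\operatorname{grad}f(x_k)\ne0$:

1. Compute $\eta_k\in T_{x_k}M$ by the truncated conjugate-gradient method [ABG07, Algorithm 2] for $q_{x_k}$ with radius $\Delta_k$. Stop the inner iteration when the residual has norm at most $\|g_k\|\min(\|g_k\|,\kappa)$.
2. Compute $x_+$ by Lemma 2.3 with $y=x_k+\eta_k$ and $\delta=\|\eta_k\|^3$.
3. Set $\rho_k=\big(f(x_k)-f(x_+)\big)/\big(q_{x_k}(0)-q_{x_k}(\eta_k)\big)$.
4. Set $\Delta_{k+1}=\Delta_k/4$ if $\rho_k<\frac14$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$ if $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, and set $\Delta_{k+1}=\Delta_k$ otherwise.
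5. Set $x_{k+1}=x_+$ if $\rho_k>\rho'$, and $x_{k+1}=x_k$ otherwise.

### 2.1 Discussion

A step that reaches the trust-region boundary involves a square root. This has no effect on feasibility, since Step 2 returns a point of $M\cap\mathbb K^n$ in any case. Over $\mathbb Q$, the bit size of that point is controlled by $\|\eta_k\|$, so it does not accumulate from one iteration to the next.

If a point is stored as $x=\varphi(r)$, the construction of [ABG07, §2.1] also gives the local retraction $\xi\mapsto\varphi(r+\mathrm D\varphi(r)^{-1}\xi)$. It is rational in the stored coordinates $r$ and in $\xi$.

## 3 Constructing rational charts

We leave a point $x_0\in M$ along a line and restore feasibility by moving in a fixed polynomial patch $\gamma:\mathbb R^\ell\to\mathbb R^n$ through $x_0$, where $\ell$ does not depend on $n$. Section 3.1 shows that the correction is rational whenever $F\circ\gamma$ belongs to a certain dense set. Section 3.2 shows that $F\circ\gamma$ fills an open set as $\gamma$ varies. Section 3.3 combines the two facts.

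### 3.1 Absorbing polynomial maps

We use the following result, which is due to Dol'nikov and Karasev [DK11] for even degree and goes back to Birch [Bir57] for odd degree. The statement for several forms follows by applying the statement for one form repeatedly.

**Theorem 3.1 (polynomial Dvoretzky theorem)** *Given $p$, $d$ and $k$, there exists $\ell_1$ with the following property. For any $p$ real forms on $\mathbb R^{\ell_1}$ of degrees between $1$ and $d$, there is a $k$-dimensional subspace on which each form of odd degree vanishes and each form of even degree $j$ is a multiple of $\|w\|^j$.*

For a list $Y$ of variables, let $\mathcal R(Y)$ be the ring of quotients of polynomials in $\mathbb Q[Y]$ whose denominator has no real zero. Substituting such functions into one another gives functions of the same kind.

**Lemma 3.2** *For every $D\ge1$ there exist an integer $s$ and functions $\beta\in\mathcal R(h_1,\dots,h_D,t)$ and $\omega\in\mathcal R(h_1,\dots,h_D,t)^s$ such that $\beta>0$ everywhere and*

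$$1+\sum_{j=1}^Dh_j(t\beta)^j=\|\omega\|^2. \tag{2}$$

*Proof.* Let $\Sigma$ be the set of sums of squares in this ring. It contains the nonnegative rationals and is closed under sums and products. Call $g$ *small* if $1-g^2\in\Sigma$. The identities

$$1-g^2\tilde g^2=(1-g^2)+g^2(1-\tilde g^2),\qquad 1+g=\tfrac12(1+g)^2+\tfrac12(1-g^2)$$

show that products of small functions are small, and that $1+g\in\Sigma$ when $g$ is small.

Put $S=\sum_jh_j^2$. The functions $1/D$, $2t/(1+t^2)$, $1/(1+S)$ and $h_j/(1+S)$ are small. Take

$$\beta=\frac{2}{D(1+S)(1+t^2)}.$$

Then each $g_j=Dh_j(t\beta)^j$ is a product of small functions. The left-hand side of (2) equals $D^{-1}\sum_j(1+g_j)$, which lies in $\Sigma$. ∎

In the rest of this subsection, $\mathbf d=(d_1,\dots,d_m)$ is any list of positive integers. Let $\mathcal P(\mathbf d,\ell)$ be the space of real polynomial maps $P:\mathbb R^\ell\to\mathbb R^m$ with $P(0)=0$ and $\deg P_i\le d_i$. Let $C(\epsilon,z)$ denote the general polynomial map from $\mathbb R\times\mathbb R^\ell$ to $\mathbb R^m$ with total degrees $\deg C_i\le d_i-1$. We identify $C$ with its list of indeterminate coefficients.

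**Definition 3.3 (absorbing map)** A map $P\in\mathcal P(\mathbf d,\ell)$ with rational coefficients is *absorbing* if there exist $\alpha\in\mathcal R(C,t)$, positive everywhere, and $Z\in\mathcal R(C,t)^\ell$ such that $\epsilon=t\alpha$ and $z=tZ$ solve

$$P(z)+\epsilon\,C(\epsilon,z)=0 \tag{3}$$

identically in $(C,t)$.

This property is preserved by invertible linear changes of the variable $z$ over $\mathbb Q$.

**Proposition 3.4** *For every $\mathbf d$ there exists $\ell$ such that the absorbing maps are dense in $\mathcal P(\mathbf d,\ell)$.*

*Proof.* We use induction on $d=\max_id_i$, for all lengths $m$ at once. If $d=1$, take $\ell=m$. Every invertible rational $P$ is absorbing, with $\alpha=1$ and $Z=-P^{-1}C$.

Let $d\ge2$. Take $s$ from Lemma 3.2 with $D=2d-2$, and introduce variables $w=(\bar w,\tilde w)\in\mathbb R^m\times\mathbb R^s$. Let $\mathcal I$ be the set of triples $(i,a,\mu)$ such that $a\ge1$, $\mu$ is a nonzero multi-index for $w$, and $a+|\mu|\le d_i$. Let $\mathbf d'$ be the list indexed by $\mathcal I$ whose entry at $(i,a,\mu)$ is $a$. Its entries are at most $d-1$, so the induction hypothesis provides a dimension $\ell'$ for it.

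Take $\ell_1$ from Theorem 3.1 with $p=md^2$ and $k=m+s$. Set $\ell=1+\ell_1+\ell'$ and write

$$z=(\tau,w,y,v),\qquad \tau\in\mathbb R,\quad (w,y)\in\mathbb R^{\ell_1},\quad v\in\mathbb R^{\ell'}.$$

For $P\in\mathcal P(\mathbf d,\ell)$, define $P'\in\mathcal P(\mathbf d',\ell')$ by letting $P'_{i,a,\mu}(v)$ be the coefficient of $\tau^aw^\mu$ in

$$P_i(\tau,w,0,\tau v)-P_i(\tau,w,0,0).$$

For $1\le|\nu|\le a$, the coefficient of $v^\nu$ in $P'_{i,a,\mu}$ is that of $\tau^{a-|\nu|}w^\mu v^\nu$ in $P_i$. Thus the coefficients of $P'$ are distinct coefficients of $P$, all attached to monomials that involve $v$.

Let $\mathcal V$ be the linear subspace, defined over $\mathbb Q$, of those $P$ for which

$$P(\tau,w,0,0)=P(\tau,0,0,0)+\lambda\bar w+\|w\|^2B(\tau,\|w\|^2) \tag{4}$$

for some scalar $\lambda$ and some polynomial map $B$.

*Step 1: a rational $P\in\mathcal V$ is absorbing if $\lambda\neq0$ and $P'$ is absorbing.* Substitute $\epsilon=\tau\epsilon'$ and $z=(\tau,w,0,\tau v)$ in the left-hand side of (3), and subtract $P(\tau,w,0,0)$. The $i$th component of the difference is divisible by $\tau$ and has degree at most $d_i$ in $(\tau,w)$. For $(i,a,\mu)\in\mathcal I$, its coefficient of $\tau^aw^\mu$ has the form

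$$P'_{i,a,\mu}(v)+\epsilon'\,C'_{i,a,\mu}(\epsilon',v). \tag{5}$$

The coefficients of $C'$ are among those of $C$. Moreover $\deg C'_{i,a,\mu}\le a-1$, because each factor $\epsilon'$ or $v_l$ comes with a factor $\tau$.

Let $\alpha'$ and $Z'$ be the functions associated with $P'$, and set

$$\epsilon'=\alpha'(C',1)>0,\qquad v=Z'(C',1).$$

Then all the expressions (5) vanish, so the difference no longer depends on $w$. By (4), equation (3) becomes

$$\tau g(\tau)+\lambda\bar w+\|w\|^2B(\tau,\|w\|^2)=0, \tag{6}$$

where $g$ is a polynomial map of degree at most $d-1$ with coefficients in $\mathcal R(C)$. Put

$$\sigma=1+\frac{\|g(0)\|^2}{\lambda^2},\qquad b(\tau)=-\frac{g(\tau)+\sigma\tau B(\tau,\sigma\tau^2)}{\lambda},\qquad h(\tau)=\sigma-\|b(\tau)\|^2.$$

Then $\deg b\le d-1$, $\deg h\le 2d-2$ and $h(0)=1$. Lemma 3.2, applied to the coefficients of $h$, gives $\beta>0$ and $\omega$ with entries in $\mathcal R(C,t)$ such that $h(t\beta)=\|\omega\|^2$.

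Set $\tau=t\beta$, $\bar w=\tau b(\tau)$ and $\tilde w=\tau\omega$. Then $\|w\|^2=\sigma\tau^2$, and (6) holds by the definition of $b$. Hence $P$ is absorbing, with

$$\alpha=\beta\epsilon',\qquad Z=\beta\,\big(1,\ b(t\beta),\ \omega,\ 0,\ v\big).$$

*Step 2: density.* Condition (4) involves only monomials free of $v$, so it leaves $P'$ unconstrained. By the induction hypothesis and Step 1, the absorbing maps in $\mathcal V$ are dense in $\mathcal V$.

Now let $P\in\mathcal P(\mathbf d,\ell)$ be arbitrary. Expand each $P_i(\tau,w,y,0)$ in powers of $\tau$, and split the coefficients into homogeneous parts in $(w,y)$. This produces at most $md^2$ forms of positive degree. By Theorem 3.1, there is an orthogonal change $O$ of the variables $(w,y)$ such that $P\circ O\in\mathcal V$, with $\lambda=0$. Approximate $P\circ O$ by absorbing maps and $O^{-1}$ by invertible rational matrices. The compositions are absorbing and converge to $P$. ∎

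### 3.2 Restriction to polynomial patches

It is known that systems of high rank have arbitrary restrictions to small subspaces over algebraically closed fields; see [KZ20]. We need a real version for patches through a prescribed point. We call a property of a real matrix *generic* if it holds outside a proper algebraic subset.

We shall use the following consequence of Krull's theorem. If $S$ is a complex algebraic cone and $L$ is a linear subspace, then

$$\operatorname{codim}S\ge\operatorname{codim}_L(S\cap L). \tag{7}$$

For $I_j\ne\emptyset$, let $\mathcal H_j(T)$ be the space of tuples $(\phi_i)_{i\in I_j}$ of forms of degree $j-1$ in $y\in\mathbb R^T$. For $A\in\mathbb R^{n\times T}$, define the linear map

$$\Psi_A:\mathbb R^n\to\mathcal H_j(T),\qquad u\mapsto\big(\mathrm DG_i(Ay)[u]\big)_{i\in I_j}.$$

**Lemma 3.5** *If $\operatorname{rank}F\ge\dim\mathcal H_j(T)$, then $\Psi_A$ is onto for generic $A$.*

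*Proof.* We work over $\mathbb C$. For a nonzero linear functional $\Lambda$ on $\mathcal H_j(T)$, let $S_\Lambda$ be the cone of matrices $A$ with $\Lambda\circ\Psi_A=0$. Powers of linear forms span the forms of degree $j-1$. Hence there is $c\in\mathbb C^T$ such that the numbers $\lambda_i=\Lambda\big((c^Ty)^{j-1}\mathbf e_i\big)$ are not all zero, where $\mathbf e_i$ marks the $i$th component.

For $A=ac^T$ we have $\Lambda\circ\Psi_A=\mathrm DG_\lambda(a)$. By (7), $S_\Lambda$ has codimension at least $\operatorname{rank}F$. The functionals form a projective space of dimension less than $\operatorname{rank}F$, so the cones $S_\Lambda$ do not fill $\mathbb C^{n\times T}$. Some maximal minor of $\Psi_A$ is therefore a nonzero real polynomial in $A$. ∎

The next lemma removes the lower-order terms of $F$, on which we have no hypothesis.

**Lemma 3.6** *Suppose that $\operatorname{rank}F$ is sufficiently large in terms of $m$, $d$ and $T$, and let $x_0\in\mathbb R^n$. Then a generic $A\in\mathbb R^{n\times T}$ has the following property. For every $j$ with $I_j\neq\emptyset$ and every $\phi\in\mathcal H_j(T)$, there is $u\in\mathbb R^n$ such that, identically in $y$,*

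$$\mathrm DF_i(x_0+Ay)[u]=\begin{cases}\phi_i(y)&\text{if }d_i=j,\\ 0&\text{if }d_i<j.\end{cases}$$

*Proof.* Fix $j$. Let $E(A)$ be the space of vectors $u$ for which the polynomials $\mathrm DF_i(x_0+Ay)[u]$ with $d_i\le j$ have no terms of degree at most $j-2$ in $y$. We must show that $\Psi_A(E(A))=\mathcal H_j(T)$. The dimension of $\Psi_A(E(A))$ is a difference of ranks of two matrices that depend polynomially on $A$, so it has a generic value. Suppose that this value is less than $\dim\mathcal H_j(T)$.

Choose $p$, depending only on $m$, $j$ and $T$, so large that

$$J:=\binom{p+j-2}{j-1}>m(pT+1)^{j-2}. \tag{8}$$

Choose $c^1,\dots,c^J\in\mathbb R^p$ at which the values of a form of degree $j-1$ can be prescribed arbitrarily. Let $\mathbf A=[A_1\ \cdots\ A_p]\in\mathbb R^{n\times pT}$ be generic. Then each $A^{(k)}=\sum_lc^k_lA_l$ is generic, and $\Psi_{\mathbf A}$ is onto by Lemma 3.5.

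The map $\Psi_{A^{(k)}}$ is $\Psi_{\mathbf A}$ followed by the substitution of $c^k\otimes y$ for the $pT$ variables. Every product $\psi(c)\phi(y)$ of two forms of degree $j-1$ is a form of degree $j-1$ in the entries of $c\otimes y$. It follows that

$$u\mapsto(\Psi_{A^{(1)}}u,\dots,\Psi_{A^{(J)}}u)$$

maps $\mathbb R^n$ onto $\mathcal H_j(T)^J$. Since $E(\mathbf A)\subset E(A^{(k)})$ for each $k$, the image of $E(\mathbf A)$ has codimension at least $J$. But $E(\mathbf A)$ is defined by at most $m(pT+1)^{j-2}$ linear equations. This contradicts (8). ∎

Now let $x_0\in M$. Order the coordinates as $x=(x',x'')\in\mathbb R^{n-m}\times\mathbb R^m$ so that $\partial F/\partial x''$ is invertible at $x_0$, and write $\pi x=x'$. Then $\pi$ is a coordinate system on $M$ near $x_0$.

Put $e=d^2$ and $e\mathbf d=(ed_1,\dots,ed_m)$. Let $\Gamma$ be the space of polynomial maps $\gamma:\mathbb R^\ell\to\mathbb R^n$ of degree at most $e$, and let

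$$\Gamma_0=\{\gamma\in\Gamma:\ \gamma(0)=x_0,\ \pi\,\mathrm D\gamma(0)=0\}.$$

It will be essential that $e$ does not depend on $\ell$.

**Lemma 3.7** *If $\operatorname{rank}F$ is sufficiently large in terms of $m$, $d$ and $\ell$, then the map $\Gamma_0\to\mathcal P(e\mathbf d,\ell)$, $\gamma\mapsto F\circ\gamma$, is a submersion at some point.*

*Proof.* Let $\nu(z)\in\mathbb R^T$ list the monomials of degrees $2,\dots,e$ in $z\in\mathbb R^\ell$. Take $\gamma(z)=x_0+A\nu(z)$ with $A$ as in Lemma 3.6. The differential at $\gamma$ is $\dot\gamma\mapsto\mathrm DF(\gamma)[\dot\gamma]$. We reduce an arbitrary $Y\in\mathcal P(e\mathbf d,\ell)$ to zero by subtracting elements of its image. The *order* of a polynomial means the least degree of its terms.

The matrix $(\partial F/\partial x'')(\gamma(z))$ is invertible over the ring of formal power series. Multiplying $Y$ by its inverse and truncating at degree $e$ gives an admissible variation $(0,\dot\gamma'')$. After subtracting its image, we may assume that $Y$ has order at least $e$.

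Put $o_j=e-(j-1)(j-2)$. Then $o_2=e$, and $o_{j+1}=o_j-2(j-1)\ge d\ge2$ for $2\le j\le d$. Suppose inductively that $Y_i=0$ whenever $d_i<j$, and that $Y$ has order at least $o_j$. Consider a monomial of degree $a$ in a component $Y_i$ with $d_i=j$, so that $o_j\le a\le ej$. The integer $k=\min(e,\,a-2(j-1))$ satisfies

$$o_{j+1}\le k\le e,\qquad 2(j-1)\le a-k\le e(j-1).$$

The monomial can therefore be written as $z^\mu\phi(\nu(z))$, where $|\mu|=k$ and $\phi$ is a monomial of degree $j-1$.

Take $u$ from Lemma 3.6 for the tuple $\phi\,\mathbf e_i$. The variation $\dot\gamma=z^\mu u$ is admissible because $2\le k\le e$. Its image is the given monomial in component $i$, is zero in every other component $i'$ with $d_{i'}\le j$, and has order at least $o_{j+1}$ in the remaining components. Removing all such monomials establishes the inductive hypothesis for $j+1$. After the step $j=d$, nothing remains. ∎

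### 3.3 Existence of charts

Over $\mathbb Q$, the patch must have rational coefficients. We obtain it from the following consequence of Schmidt's asymptotic formula for integer zeros in a dilated box, together with the positivity of its singular series and singular integral [Sch85].

**Theorem 3.8 (Schmidt)** *Given $p$ and $d$, there exists $h_0$ with the following property. Consider $p$ rational forms of degrees between $2$ and $d$. Suppose that no nontrivial rational combination of those of a common degree is a sum of fewer than $h_0$ products of two rational forms of positive degree. Then every regular real zero of the system is a limit of rational zeros.*

The same conclusion follows for $p$ inhomogeneous rational polynomials of degrees between $2$ and $d$ and of rank at least $2h_0$. To see this, homogenize them. If a combination of the resulting forms is a sum of $h$ products, then so is the corresponding combination of leading forms. Its gradient vanishes wherever all $2h$ factors do, so $2h\ge2h_0$.

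**Theorem 3.9 (rational charts)** *For all $m\ge1$ and $d\ge2$ there exists $N(m,d)$ with the following property. Let $\mathbb K=\mathbb Q$ or $\mathbb R$, and let $F$ consist of $m$ polynomials over $\mathbb K$, of degrees between $2$ and $d$, with $\operatorname{rank}F\ge N(m,d)$. Then every regular real zero of $F$ is covered by a rational chart over $\mathbb K$.*

*Proof.* Let $x_0\in M$ and keep the notation of Section 3.2. Take $\ell$ from Proposition 3.4 for the list $e\mathbf d$; it is bounded in terms of $m$ and $d$. By Lemma 3.7, the map $\gamma\mapsto F\circ\gamma$ is a submersion on a nonempty open subset of $\Gamma_0$. The image of that subset is open, so it contains an absorbing map $P=F\circ\gamma_0$. Let $\alpha$ and $Z$ be the functions associated with $P$.

For $\gamma\in\Gamma$ and $r\in\mathbb R^{n-m}$, define $C=C_{\gamma,r}$ by

$$F\big(\gamma(z)+\epsilon\,(r,0)\big)=F(\gamma(z))+\epsilon\,C(\epsilon,z). \tag{9}$$

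Its components have degrees at most $ed_i-1$, and its coefficients are polynomials in $(\gamma,r)$ over $\mathbb K$. Put

$$\varphi_{\gamma,t}(r)=\gamma\big(tZ(C_{\gamma,r},t)\big)+t\,\alpha(C_{\gamma,r},t)\,(r,0). \tag{10}$$

This is a rational function of $(\gamma,t,r)$ over $\mathbb K$ with no real poles. By (3) and (9), $F\circ\varphi_{\gamma,t}=0$ whenever $F\circ\gamma=P$.

Since $\pi\gamma_0(z)-\pi x_0$ has order at least two in $z$, the function

$$\Theta(r,t)=t^{-1}\big(\pi\varphi_{\gamma_0,t}(r)-\pi x_0\big)$$

extends smoothly to $t=0$, with $\Theta(r,0)=\alpha(C_{\gamma_0,r},0)\,r$. Thus $\Theta(0,0)=0$, and $\partial_r\Theta(0,0)$ is a positive multiple of the identity. By the implicit function theorem, for small $t$ there is a regular zero $r_t$ of $\Theta(\cdot,t)$, and $r_t\to0$ as $t\to0$.

The points $\varphi_{\gamma_0,t}(r_t)$ are zeros of $F$, tend to $x_0$, and have the same projection as $x_0$. Hence they equal $x_0$ for small $t$. Fix such a rational $t\ne0$. Then $\varphi_{\gamma_0,t}$ covers $x_0$, which settles the case $\mathbb K=\mathbb R$.

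Let $\mathbb K=\mathbb Q$. We regard $F\circ\gamma=P$, coefficient by coefficient and including the constant terms, as a system of rational equations for $\gamma\in\Gamma$. The number of equations is bounded in terms of $m$ and $d$. The solution $\gamma_0$ is regular: constant variations of $\gamma$ produce arbitrary constant terms because $\mathrm DF(x_0)$ is onto, and variations within $\Gamma_0$ produce all of $\mathcal P(e\mathbf d,\ell)$.

We claim that this system has rank at least $\operatorname{rank}F$. The parts of degree $d_i$ in $\gamma$ of the equations coming from $F_i$ are the coefficients of $G_i\circ\gamma$. A nontrivial combination of those of degree $j$ has the form

$$Q(\gamma)=\Lambda\big((G_i\circ\gamma)_{i\in I_j}\big),$$

where $\Lambda$ is a nonzero functional on tuples of polynomials of degree at most $ej$. The $j$th powers of polynomials of degree at most $e$ span the polynomials of degree at most $ej$. So there is $c(z)$ of degree at most $e$ such that the numbers $\lambda_i=\Lambda(c^j\mathbf e_i)$ are not all zero. On the subspace $\{\gamma=c(z)a:a\in\mathbb C^n\}$, the form $Q$ equals $G_\lambda(a)$. In particular $Q\neq0$, so the equations from $F_i$ have degree exactly $d_i$. The claim now follows from (7), applied to the cone $\{\mathrm DQ=0\}$.

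By the remark after Theorem 3.8, there are rational $\gamma\in\Gamma$ arbitrarily close to $\gamma_0$ with $F\circ\gamma=P$. For these, $\varphi_{\gamma,t}$ is a rational chart over $\mathbb Q$. The regular solution $r_t$ of $\pi\varphi_{\gamma_0,t}(r)=\pi x_0$ persists under small changes of $\gamma_0$. As before, $\varphi_{\gamma,t}$ then covers $x_0$. ∎

The polynomial $C$ in (9) can be recovered by interpolation. Evaluating the chart (10) thus requires a number of evaluations of $F$ that is bounded in terms of $m$ and $d$ alone.

## 4 Convergence analysis

We now verify that rounding onto $M$ preserves the convergence properties established in [ABG07, §4]. The arguments are the classical ones [NW99]. We give them because the rounded step is not a continuous function of $\eta$. We assume (A), that $f$ is $C^3$, and that Algorithm 1 does not stop at a stationary point. By Theorem 3.9, (A) holds whenever the real zero set is compact and regular and $\operatorname{rank}F\ge N(m,d)$.

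### 4.1 Global convergence

**Lemma 4.1** *There is a constant $c$ such that, for all $x,x_+\in M$ and $\eta\in T_xM$ with $\|\eta\|\le\bar\Delta$ and $\|x_+-R_x(\eta)\|\le\|\eta\|^3$, we have $\|H_x\|\le c$ and*

$$\|x_+-x\|\le c\|\eta\|,\qquad |f(x_+)-q_x(\eta)|\le c\|\eta\|^3, \tag{11}$$

$$\|\operatorname{grad}f(x_+)\|\le c\,\|\operatorname{grad}f(x)+H_x\eta\|+c\|\eta\|^2. \tag{12}$$

*Proof.* By compactness, it suffices to treat small $\eta$. For $x_+=R_x(\eta)$, the bounds are Taylor estimates for $f\circ R_x$; in (12) we also use that $\mathrm DR_x(\eta)$ has a uniformly bounded inverse. The general case follows because $f$ and $\operatorname{grad}f$ are Lipschitz continuous on $M$. ∎

The truncated conjugate-gradient step satisfies the Cauchy bound [ABG07, (15)]:

$$q_{x_k}(0)-q_{x_k}(\eta_k)\ge\tfrac12\|g_k\|\min(\Delta_k,\|g_k\|/c). \tag{13}$$

**Theorem 4.2** *Under the assumptions of this section, $\operatorname{grad}f(x_k)\to0$.*

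*Proof.* Fix $\varepsilon>0$. Since $\Delta_k\le\bar\Delta$, there is $c_\varepsilon>0$ such that the decrease (13) is at least $c_\varepsilon\Delta_k$ whenever $\|g_k\|\ge\varepsilon$. For such $k$, (11) gives

$$|\rho_k-1|\le\frac{c\,\Delta_k^2}{c_\varepsilon},\qquad \|x_{k+1}-x_k\|\le\frac{c}{\rho'c_\varepsilon}\big(f(x_k)-f(x_{k+1})\big).$$

Suppose that $\|g_k\|\ge\varepsilon$ for all large $k$. The first inequality keeps $\Delta_k$ bounded away from zero. Then $\rho_k\ge\frac14$ infinitely often, and $f(x_k)\to-\infty$, which is impossible. Hence $\|g_k\|<\varepsilon$ infinitely often.

By the second inequality, the steps taken from iterates with $\|g_k\|\ge\varepsilon$ have finite total length. The distance from $x_k$ to the first iterate $x_l$, $l\ge k$, with $\|g_l\|<\varepsilon$ therefore tends to zero. Lipschitz continuity of the gradient yields $\limsup\|g_k\|\le\varepsilon$. ∎

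### 4.2 Local convergence

**Theorem 4.3** *Suppose in addition that a nondegenerate local minimizer $v$ is an accumulation point of $\{x_k\}$. Then $x_k\to v$ and $\|x_{k+1}-v\|=O(\|x_k-v\|^2)$. If $\mathbb K=\mathbb Q$, then, as $\varepsilon\to0$, the first iterate within distance $\varepsilon$ of $v$ is an exact rational solution of $F=0$ of bit size $O(\log(1/\varepsilon))$.*

*Proof.* Choose $\mu>0$ and a closed neighborhood $\mathcal B$ of $v$ in which $v$ is the only stationary point, $H_x\succeq\mu I$, and $f(x)-f(v)\ge\frac\mu4\|x-v\|^2$. For $x_k\in\mathcal B$, the decrease of the model implies $\|\eta_k\|\le2\|g_k\|/\mu$. So $\|x_{k+1}-x_k\|=O(\|x_k-v\|)$. As $f(x_k)$ is nonincreasing, the iterates cannot leave $\{x\in\mathcal B:f(x)<f(v)+\zeta\}$ if $\zeta>0$ is small. They enter this set, and Theorem 4.2 gives $x_k\to v$.

The decrease (13) is now at least a fixed multiple of $\|\eta_k\|^2$, so $\rho_k\to1$ by (11). Eventually every step is accepted, the radius no longer decreases, and $\eta_k$ is interior. The inner stopping rule and (12) then give $\|g_{k+1}\|=O(\|g_k\|^2)$. This proves the rate, since $\|g_k\|$ is comparable to $\|x_k-v\|$.

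The stopping rule also gives $\|\eta_k\|\ge(1-\kappa)\|g_k\|/c$. By Lemma 2.3, $x_{k+1}$ has bit size $O(\log(1/\|x_k-v\|))$, and the last claim follows. ∎

## 5 Applications

### 5.1 Checklist

Theorem 3.9 requires only a lower bound on the rank. Algorithm 1 requires in addition that the real zero set be compact and regular.

The rank is often evident. For even $p$, the constraint $\sum_lx_l^p=1$ has rank $n$ and defines a compact regular manifold. So for $n\ge N(1,p)$, the unit sphere of $\ell_p^n$ is covered by finitely many rational charts over $\mathbb Q$. Likewise, the moment constraints $\sum_lx_l^j=b_j$, $j=2,\dots,d$, have rank $n$. Their solution set is compact, and it is regular if every solution has at least $d-1$ distinct nonzero entries.

Some rank condition is necessary. The equation $x_1^4+x_2^4=1$ in $\mathbb R^n$ has rank $2$, and it has no rational chart covering any point, however large $n$ is.

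### 5.2 Complete intersections

**Corollary 5.1 (unirationality)** *Let $X\subset\mathbb P^n$ be a smooth complete intersection over $\mathbb K=\mathbb Q$ or $\mathbb R$ of $m$ hypersurfaces of degrees between $2$ and $d$, with $n\ge N(m,d)+m+1$. Then $X$ is unirational over $\mathbb K$ if and only if $X(\mathbb R)\ne\emptyset$.*

*Proof.* A unirational variety over an infinite field has points over that field, so the condition is necessary.

Conversely, let $\tilde F_1,\dots,\tilde F_m$ define $X$. We may assume that a real point lies in the affine chart $X_0=1$. Put $F_i=\tilde F_i(1,\cdot)$ and $G_i=\tilde F_i(0,\cdot)$. Suppose that a cone $\{\mathrm DG_\lambda=0\}$ had dimension greater than $m+1$. It would contain a nonzero $a$ satisfying the $m+1$ further homogeneous equations

$$G_1(a)=\dots=G_m(a)=0,\qquad \sum_i\lambda_i\,\frac{\partial\tilde F_i}{\partial X_0}(0,a)=0.$$

Then $[0:a]$ would be a singular point of $X$. Hence the $G_i$ are the leading forms of $F$, and $\operatorname{rank}F\ge n-m-1$. Theorem 3.9 gives a rational map over $\mathbb K$ whose differential has rank $\dim X$ at some point. It is dominant because $X$ is irreducible. ∎

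### 5.3 Quadratic constraints

For quadratic constraints there is a single formula, rational in the point as well as in the step. It is a product of maps that generalize Givens rotations. Here a retraction is a smooth map $R:TM\to M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$, as in [AM12].

**Theorem 5.2 (rational retraction)** *Let $F$ consist of $m$ real quadratic polynomials, all of whose common real zeros are regular, and suppose that $\operatorname{rank}F\ge(m+1)^4$. Then $M$ has a retraction whose components are real rational functions of $(x,\xi)$ with no poles on $TM$.*

*Proof.* Write $F(x+y)=F(x)+\mathrm DF(x)y+G(y)$, and let $G(\cdot,\cdot)$ be the symmetric bilinear map associated with $G$. Call $B\in\mathbb R^{n\times(m+1)}$ *round* if $G(Bw)=\|w\|^2c$ for some $c\in\mathbb R^m$ and all $w$.

*Step 1: rotations.* Let $B$ be round and put $L=\mathrm DF(x)B$. Let $a(x)$ be the vector of signed maximal minors of $L$, so that $La=0$ and $\|a\|^2=D:=\det(LL^T)$. Put

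$$b(x)=L^T\operatorname{adj}(LL^T)\,c,\qquad \mu(x)=c^T\operatorname{adj}(LL^T)\,c\ge0.$$

Then $Lb=Dc$, $a\perp b$ and $\|b\|^2=D\mu$. For $w=(ta-t^2b)/(1+\mu t^2)$ we get

$$Lw=-\frac{t^2D}{1+\mu t^2}\,c=-\|w\|^2c.$$

Hence the map $\Phi_B^t(x)=x+Bw$ preserves $F$. It is rational in $(x,t)$ with no real poles, and at $t=0$ it is the identity, with velocity field $X_B(x)=Ba(x)$.

*Step 2: the fields $X_B$ span every tangent space.* Let $x\in M$ and $v\in T_xM$. Choose $Y$ with $\mathrm DF(x)Y=I_m$, and put $V=[v\ \ Y]$. The subspace

$$S=\{y:\ \mathrm DF(x)y=0,\ G(y,Vw)=0\text{ for all }w\}$$

has codimension at most $m(m+2)$. With $T=m(m+1)^2+1$, the restriction of $G$ to $S$ therefore has rank at least $(m+1)^4-2m(m+2)\ge mT$. By Lemma 3.5, there is a linear map $A:\mathbb R^T\to S$ such that $u\mapsto G(A\,\cdot,u)$ maps $S$ onto the $m$-tuples of linear forms.

The next construction is borrowed from Knill, Laflamme and Viola [KLV00]. Choose successively $m(m+1)+1$ orthonormal vectors $y_l\in\mathbb R^T$ with $G(Ay_l,Ay_{l'})=0$ for $l\ne l'$. This is possible because each new vector is subject to at most $T-1$ linear conditions. By Tverberg's theorem [Tve66], any $m(m+1)+1$ points of $\mathbb R^m$ can be split into $m+1$ groups whose convex hulls have a common point $c$. Apply this to the points $G(Ay_l)$.

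If $\theta_l$ are the convex weights that represent $c$ in a group, form the vector $\sum_l\sqrt{\theta_l}\,y_l$ over that group. These $m+1$ vectors are the orthonormal columns of a matrix $O$, and $J_0=AO$ is round, with $G(J_0w)=\|w\|^2c$.

By the choice of $A$, the map $J\mapsto G\circ J$, from linear maps $\mathbb R^{m+1}\to S$ to $m$-tuples of quadratic forms, is a submersion at $J_0$. For small $\delta>0$ there is thus $J$ with values in $S$ such that

$$G(Jw)=\|w\|^2c-\delta^2G(Vw).$$

Both matrices $B_\pm=\delta V\pm J$ are round, and $\mathrm DF(x)B_\pm=\delta\,[0\ \ I_m]$. Hence $X_{B_+}(x)+X_{B_-}(x)$ equals $2\delta^{m+1}v$ up to sign.

*Step 3: composition.* We compose the rotations as Gromov composes sprays [Gro89]. The points of $M$ at which a finite family of fields $X_B$ fails to span form an algebraic set. By Step 2 and Hilbert's basis theorem, some family $X_{B_1},\dots,X_{B_p}$ spans everywhere. Put $W=[X_{B_1}(x)\ \cdots\ X_{B_p}(x)]$ and

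$$t=W^T\big(WW^T+\mathrm DF(x)^T\mathrm DF(x)\big)^{-1}\xi,\qquad R_x(\xi)=\Phi_{B_p}^{t_p}\circ\cdots\circ\Phi_{B_1}^{t_1}(x).$$

The range of $W$ is $\ker\mathrm DF(x)$. So the inverse exists, and $\mathrm DR_x(0)\xi=Wt=\xi$ for $\xi\in T_xM$. ∎

For example, consider the constraints $\operatorname{trace}(Y^TA_iY)=b_i$, $i=1,\dots,m$, which arise from factorized semidefinite programs. If the symmetric matrices $A_i$ are linearly independent, the rank is at least the number of columns of $Y$. Theorem 5.2 thus applies whenever the feasible set is regular and $Y$ has at least $(m+1)^4$ columns.

## 6 Conclusion

We have shown that a real or rational polynomial system of sufficiently high rank can be solved by rational functions near each of its regular real solutions. This extends Morin's unirationality theorem to varieties over $\mathbb Q$ and $\mathbb R$ that need not contain a real line. On compact regular constraint sets of such rank, it makes the feasibility of the Riemannian trust-region method exact without sacrificing its convergence properties. Two questions are left open: how small the rank bound can be made, and whether high rank yields a retraction that is rational in $(x,\xi)$ in degrees above two.
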